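# Uniqueness of maximum likelihood for 4-state forks and combs of bounded divergence under Jukes–Cantor, Kimura and MC

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two rooted binary trees with four leaves, the fork and the comb, under the Jukes–Cantor model and a molecular clock (MC). For any alignment with a constant site, the likelihood has exactly one local maximum among the edge lengths for which a site is constant with probability at least 5/8. If at least 8/9 of the observed sites are constant, it has exactly one local maximum among all clock-like edge lengths, whatever the other sites are. The maximum depends analytically on the data whenever it is interior. The same holds, with constants that we do not compute, for three and four leaves under every Kimura model with known positive rates. For bounded divergence, this answers the uniqueness question of Chor, Hendy and Snir in the two further settings that they proposed. Uniqueness can fail, for arbitrarily similar sequences, on six leaves, and also on three leaves if the transition/transversion ratio is estimated. A mountain-pass argument reduces the proof to inequalities for single site patterns, which we verify by hand.

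## 1. Four-state forks and combs under a molecular clock: the problems of Chor–Hendy–Snir (2006)

An alignment of DNA sequences assigns to each site a *pattern* $\sigma$, the list of nucleotides seen in the different species. The data are the frequencies $f_\sigma$ of the patterns, with $\sum f_\sigma=1$. We write $f_0$ for the total frequency of the four constant patterns. Sites are assumed independent and identically distributed.

We identify the nucleotides with $\mathbb Z_2\times\mathbb Z_2$. In a *Kimura model* the state at the root is uniform. Along each edge, a state $i$ changes to $i+u$ at rate $q_u>0$, for each $u\neq0$, and we normalize $\sum q_u=1$. The two-parameter model has two equal rates, and the Jukes–Cantor model has all $q_u=1/3$.

Under a molecular clock the leaves have height $0$, and the length of an edge is the difference between the heights of its ends. For a fixed rooted tree, let $\Theta$ be the cone of height vectors $\theta$ that give nonnegative edge lengths. Our trees are the triplet $((1,2),3)$, the *fork* $((1,2),(3,4))$ and the *comb* $(((1,2),3),4)$. If $p_\sigma(\theta)$ is the probability of $\sigma$, the function to be maximized is
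$$\ell(\theta)=\sum_\sigma f_\sigma\log p_\sigma(\theta).$$

Let $p_0$ be the probability of one constant pattern, $P=4p_0$ the probability that a site is constant, and $\Lambda$ the total length of the tree. Clearly $P\ge e^{-\Lambda}$. Hadamard conjugation writes $P$ as a constant plus a positive combination of decaying exponentials, so $P$ has negative derivative along every ray of $\Theta$. For $1/4<\pi<1$ we define the compact region
$$\Omega_\pi=\{\theta\in\Theta: P(\theta)\ge\pi\}.$$

Without a clock, $\ell$ can have several maxima already on four leaves [12, 2]. With a clock and two states, the problem was solved for the triplet by Yang [13], for the fork by Chor and Snir [5], and for the comb by Chor, Khetan and Snir [4]. With four states, Chor, Hendy and Snir [3] reduced the Jukes–Cantor triplet to an equation of degree 11. They left three problems: to decide whether its solution is unique, to treat the Kimura models, and to treat the Jukes–Cantor fork and comb.

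Alonso and Álvarez [1] address the first problem. They obtain uniqueness and analytic dependence for triplet data in a certain polytope, using the Poincaré–Hopf theorem and a computer-assisted study of the Hessian. In related work, Dinh and Matsen [7] show that a Kimura likelihood can have several stationary points as a function of a single edge. Clancy, Lyu and Roch [6] prove that the expected two-state log-likelihood is concave near the true parameter on trees with short edges.

Here we take up uniqueness in the settings of the second and third problems. A *critical point* of $\ell$ on $\Theta$ or on $\Omega_\pi$ will mean a point where $\ell$ is finite and the Karush–Kuhn–Tucker conditions hold. Every local maximum, on the boundary or not, is a critical point.

**Theorem 1.1.** *Consider the fork or the comb under Jukes–Cantor and MC.*

*(i) For all data with $f_0>0$, the function $\ell$ has exactly one critical point on $\Omega_{5/8}$, its maximum on that region.*

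*(ii) If $f_0\ge 8/9$, this point is the only critical point on $\Theta$, and it is the global maximum.*

*(iii) Whenever this point has positive edge lengths and $P>5/8$, it is nondegenerate and depends analytically on the data.*

**Theorem 1.2.** *For every Kimura model with fixed positive rates there are constants $\pi<1$ and $\delta>0$ such that (i)–(iii) hold for the triplet, the fork and the comb, with $\pi$ in place of $5/8$ and $1-\delta$ in place of $8/9$.*

**Remark.** Nothing is assumed about the variable sites. They need not fit the model, the clock or the topology. Thus Theorem 1.1 applies to all fifteen rooted binary trees on the same four sequences. The region $\Omega_{5/8}$ contains every tree of total length at most $0.47$ substitutions per site. We make no claim of uniqueness on all of $\Theta$ for highly divergent sequences.

## 2. Uniqueness of the ML point and its analytic dependence on the data

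As in [1], we show that every critical point is a maximum and let topology do the rest. In statistics this principle goes back to [11]. We need a version with boundary, because our data may force edges to have length zero.

Write $\Omega_\pi$ as $\{g_j\ge0\}$, where $g_0=\log(P/\pi)$ and the other $g_j$ are the edge lengths. A point is critical if there are multipliers $\nu_j\geq0$, equal to zero for the inactive constraints, such that
$$\mathcal L=\ell+\sum_j\nu_jg_j$$
has zero gradient there. The term $\nu_0g_0$ has the same effect as increasing $f_0$.

**Lemma 2.1.** *If every critical point on $\Omega_\pi$ is a strict local maximum, there is exactly one critical point.*

**Proof.** Fix a point with positive edge lengths very close to the origin. From any $\theta\in\Omega_\pi$, the direction towards it strictly increases every active constraint. By Farkas' lemma, at every noncritical point with $\ell>-\infty$ there is therefore a direction that strictly increases both $\ell$ and all active constraints. In particular, the maximum of $\ell$ is critical.

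The set $\{\ell>-\infty\}\cap\Omega_\pi$ is path connected, and the sets $\{\ell\ge y\}\cap\Omega_\pi$ are compact. Suppose there are two critical points. Then there is a largest $y$ for which they lie in the same component $\mathcal K$ of $\{\ell\ge y\}\cap\Omega_\pi$. No point of $\mathcal K$ at level $y$ is critical, since a strict local maximum at that level would be isolated in $\mathcal K$.

A partition of unity now gives a vector field that vanishes near the two critical points and whose flow preserves $\Omega_\pi$. The flow never decreases $\ell$, and it increases $\ell$ at each point of $\mathcal K$ at level $y$. It carries $\mathcal K$ to a compact connected set which contains both critical points and on which $\ell>y$. This contradicts the choice of $y$. ∎

By the usual second-order criterion, a critical point is a strict local maximum if

> **(H)** the Hessian of $\mathcal L$ is negative on every $v\ne0$ such that $\nabla g_j\cdot v=0$ whenever $\nu_j>0$.

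Since $\nabla\mathcal L=0$, this Hessian is the second derivative of $\mathcal L$ along *any* curve with velocity $v$. For Jukes–Cantor we shall choose the curve so that $(\log p_\sigma)''\le0$ for all patterns at once. This removes the data from the computation.

### 2.1 A region that contains every critical point

Fix an edge of length $t$. Four times its transition probability from $i$ to $j$ equals
$$1+\sum_\chi e^{-\lambda_\chi t}\chi(i+j),\qquad \lambda_\chi=\sum_uq_u(1-\chi(u)),$$
where $\chi$ runs over the three nontrivial characters. Removing the edge splits the tree into two parts. Let $m_\chi(\sigma)$ and $m'_\chi(\sigma)$ be the conditional means of $\chi$ at the two ends of the edge, each given the leaves of its own part. Up to a factor independent of $t$, the probability $p_\sigma$ is $1+Z_\sigma$, where
$$Z_\sigma=\sum_\chi e^{-\lambda_\chi t}\,m_\chi(\sigma)\,m'_\chi(\sigma).$$
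We denote the pattern with all states zero by $0$.

**Lemma 2.2.** *We have $|m_\chi(\sigma)|\le m_\chi(0)$. Also $m_\chi(0)\ge e^{-\lambda_\chi d}$, where $d$ is the distance from that end of the edge to any leaf of its part. The same holds for $m'_\chi$.*

**Proof.** By continuity we may assume that all lengths are positive. The logarithm of a transition probability is a constant plus $\sum J_\chi\chi(i+j)$. The inequality $J_\chi\geq0$ is equivalent to $\lambda_\chi\le\lambda_{\chi'}+\lambda_{\chi''}$, where $\chi',\chi''$ are the other two characters, and this holds.

Encode each state by two spins $\pm1$. Given the pattern $0$, the hidden spins have weight $\exp\sum_SJ_Ss_S$, where $s_S$ is a product of spins and $J_S\ge0$. Changing the pattern, or deleting the edges outside a path, gives couplings with $|J'_S|\le J_S$.

Both claims then follow from the comparison inequality $|\langle s_U\rangle_{J'}|\le\langle s_U\rangle_J$ of Griffiths and Ginibre [9]. For completeness, $\langle s_U\rangle_J\pm\langle s_U\rangle_{J'}$ is a positive multiple of
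$$\sum_\tau(1\pm\tau_U)\sum_ss_U\exp\sum_S(J_S+J'_S\tau_S)s_S,$$
and expanding the exponential shows that this is nonnegative. ∎

**Lemma 2.3.** *Given the rates and $\pi$, there is $\delta>0$ with the following property. If $f_0\ge1-\delta$, $P(\theta)\le\pi$ and $\ell(\theta)>-\infty$, then $\ell$ has positive derivative in a direction that stays in $\Theta$ and raises no height. For Jukes–Cantor and $\pi=5/8$ one can take $\delta=1/9$.*

**Proof.** The heights divide the interval between the leaves and the root into at most three gaps. Lowering all vertices above a gap shortens exactly the edges that cross it, and each of these is at least as long as the gap.

If $P\le\pi$, some gap exceeds a positive constant depending on $\pi$. On the edges crossing it, $1+Z_\sigma$ lies between a positive constant and $4$. By Lemma 2.2, $|\partial_tZ_\sigma|\le-\partial_tZ_0$ and $-\partial_tZ_0>0$. Hence $\partial_t\ell<0$ on all these edges when $\delta$ is small.

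Now take Jukes–Cantor and $f_0\ge8/9$. Here
$$-\partial_t\log p_\sigma=\frac43\,\frac{Z_\sigma}{1+Z_\sigma},\qquad Z_\sigma\ge-z,\qquad z=\min(e^{-4t/3},Z_0)>0.$$
If $e^{-4t/3}<7/9$, then $8z/(1+z)>z/(1-z)$, and so $\partial_t\ell<0$. We may therefore assume that every gap is at most $\frac34\log\frac97$. Let $T$ be $8/3$ times the height of the root, so that $T\le6\log\frac97<1.51$.

In this case we shrink the whole tree. Lemma 2.2 gives $Z_0\ge3e^{-T}$ on every edge. Moreover $\frac43\Lambda\ge T$, and $\frac43\Lambda\ge T_0:=\frac43\log\frac85$ because $P\ge e^{-\Lambda}$. The function $3T/(e^T+3)$ increases on $[0,1.51]$. Consequently, at $\lambda=1$,
$$-\frac{d}{d\lambda}\log p_0(\lambda\theta)\ \ge\ \frac{3\max(T,T_0)}{e^T+3}\ \ge\ \frac{3T_0}{e^{T_0}+3}\ >\ \frac38 .$$

On the other hand, $\frac d{d\lambda}\log p_\sigma(\lambda\theta)\le3$ at $\lambda=1$ for every pattern of positive probability. To see this, realize the model by Poisson marks of rate $4/3$ at which the state is redrawn uniformly. The marks partition the leaves, and $p_\sigma$ is a nonnegative combination of the probabilities of the partitions. In any configuration, some set of at most three marks already produces the same partition. For $\lambda\ge1$, keeping each mark with probability $1/\lambda$ therefore shows that $p_\sigma(\theta)\ge\lambda^{-3}p_\sigma(\lambda\theta)$.

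Thus $\frac d{d\lambda}\ell(\lambda\theta)<-\frac38f_0+3(1-f_0)\le0$. ∎

### 2.2 The sign of the Hessian for the Jukes–Cantor fork

Let $e_i$ be the function on states that equals $3$ at $i$ and $-1$ elsewhere. Then $e_i^2=3+2e_i$, and $e_ie_j=-1-e_i-e_j$ for $i\ne j$.

Consider a cherry of height $a$ with leaf states $i,j$. Put
$$A=1-e^{-4a/3},\qquad \varphi(A)=\frac{A(4-3A)}{2-A},\qquad (W,\psi)=\begin{cases}(2-A,\ \varphi(A))&\text{if } i=j,\\ (A,\ A)&\text{if } i\ne j.\end{cases}$$
Sixteen times the probability of $(i,j)$, as a function of the state of an ancestor at height $h$, is
$$W\,\bigl(2-\psi+e^{-4h/3}(e_i+e_j)\bigr). \tag{1}$$

For the fork we use the variables $A_1,A_2$ of its two cherries and $C=1-e^{-8h/3}$, where $h$ is the height of the root. The constraints of $\Theta$ become $A_r\ge0$ and $C-A_r(2-A_r)\ge0$, for $r=1,2$. By (1),
$$256\,p_\sigma=W_1W_2\bigl[(2-\psi_1)(2-\psi_2)+4(N_\sigma-1)(1-C)\bigr], \tag{2}$$
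where $N_\sigma$ counts the agreeing pairs of leaves taken one from each cherry.

**Proposition 2.4.** *If $f_0>0$, every critical point of the fork on $\Omega_{5/8}$ satisfies (H).*

**Proof.** Leaves 1 and 3 agree with probability $1-3C/4$. Hence $C\le1/2$, and so $A_r<0.3$.

If $A_r=0$, cherry $r$ agrees in every observed pattern. By (2), all observed probabilities then have negative derivative in $A_r$. The multiplier of $A_r\ge0$ is therefore positive, and we may keep $A_r=0$ along the curve.

Choose the curve on which $C$, and $\log A_r$ for each nonzero $A_r$, are linear. For such a variable $A$, put $\alpha=A'^2/A=A''$. On $[0,0.3]$ we have $\varphi\le0.6$, $1.6\le d\varphi/dA\le2$ and $d^2\varphi/dA^2\ge-1.63$. Along the curve this gives $\varphi''\ge1.1\alpha$ and $\varphi'^2\le1.2\alpha$.

Thus $(2-\psi)\psi''\ge\psi'^2$ for both choices of $\psi$, which says that $(2-\psi)^2$ is concave. Being a geometric mean of concave functions, $(2-\psi_1)(2-\psi_2)$ is concave, and so is the bracket in (2). The factors $W_r$ are log-concave. Hence $(\log p_\sigma)''\le0$.

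For the constant pattern the inequality is strict. If some $A_r'\ne0$, then $(\log(2-A_r))''<0$. Otherwise the bracket is a nonconstant affine function. Finally,
$$(C-A(2-A))''=-2\alpha(1-2A)\le0 .$$
Therefore $\mathcal L''<0$. ∎

### 2.3 The sign of the Hessian for the Jukes–Cantor comb

Let the heights be $a\le b\le h$. We keep $A$ and $C$ as above and put
$$X=e^{-4b/3},\qquad B=1-X,\qquad V=B(2-B),$$
$$D=4-3C,\qquad E=4-B-2C,\qquad R=\frac{BE}{D},\qquad K=B\Bigl(2-\frac BC\Bigr).$$
The constraints of $\Theta$ are $A\ge0$, $B-A\ge0$ and $C-V\ge0$.

For $\sigma=(i,j,k,l)$, multiply (1), taken at height $b$, by $(1+Xe_k)(1+(1-C)e_l/X)$ and average over the four states. The result is $256\,p_\sigma=WF$, with $F$ given in the table. Here $n_k$ is the number of the states $i,j$ that equal $k$.

| Row | Case | $F$ |
|---|---|---|
| 1 | $k=l,\ n_k=0$ | $D(2R-\psi)$ |
| 2 | $k\ne l,\ (n_k,n_l)=(0,0)$ | $C(2K-\psi)$ |
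| 3 | $k=l,\ n_k=2$ | $D(8-6R-\varphi)$ |
| 4 | $k=l,\ n_k=1$ | $D(4-2R-A)$ |
| 5 | $k\ne l,\ (0,1)$ | $2V-AC$ |
| 6 | $k\ne l,\ (0,2)$ | $2BE-\varphi C$ |
| 7 | $k\ne l,\ (1,0)$ | $C(4-A)-2V$ |
| 8 | $k\ne l,\ (2,0)$ | $C(8-4B-\varphi)-2B(4-3B)$ |
| 9 | $k\ne l,\ (1,1)$ | $C(4X-A)+2B^2$ |

Rows 1 and 2 occur both with $i=j$ and with $i\ne j$. Row 3 is the constant pattern.

On $\Omega_{5/8}$ we again have $C\le1/2$. Leaves 1, 3 and 4 agree with probability at most $(1+9X^2+6X^3)/16$, which is less than $5/8$ for $X\le4/5$. Hence
$$0\le A\le B\le\tfrac15,\qquad V\le C\le\tfrac12 . \tag{3}$$

**Lemma 2.5.** *Take a point satisfying (3) with $B>0$, and a velocity $(A',B',C')$. Put $\beta=B'^2/B$ and $\gamma=C'^2/C$. Choose a curve with this velocity and with*
$$(\log A)''=-\beta/2,\qquad(\log B)''=-\beta-\gamma,\qquad C''=0 \tag{4}$$
*at the point. If $A=0$, assume $A'=0$ and keep $A=0$. Then $(\log p_\sigma)''\le0$ for every pattern of positive probability. For the constant pattern the inequality is strict unless the velocity is zero.*

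The proof is in the Appendix. Logarithmic variables are the standard device of geometric programming [8]. The corrections in (4) absorb the terms that they fail to make concave.

**Proposition 2.6.** *If $f_0>0$, every critical point of the comb on $\Omega_{5/8}$ satisfies (H).*

**Proof.** If $A=0$, the multiplier of $A\ge0$ is positive, as for the fork, so $A'=0$.

If also $B=0$, only rows 3 and 8 are observed. Both have negative derivative in $B$, so the multiplier of $B-A\ge0$ is positive and $B'=0$. Only $C$ varies. All probabilities are affine in $C$ and $p_0$ is not constant, so (H) holds.

Let $B>0$ and use the curve (4). By Lemma 2.5 it remains to check that $g_j''\le0$ for the two other constraints when their multipliers are positive.

- If $A=B$ and $A'=B'$, then $(B-A)''=-B(\beta/2+\gamma)\le0$.
- If $C=V$ and $C'=V'$, then $\gamma=4X^2\beta/(1+X)\le2\beta$, and
$$(C-V)''=-2(X^2-B)\beta+2XB\gamma\le-2(1-5B+3B^2)\beta\le0 .$$

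Hence $\mathcal L''<0$. ∎

**Proof of Theorem 1.1.** Part (i) follows from Lemma 2.1 and Propositions 2.4 and 2.6.

If $f_0\ge8/9$, Lemma 2.3 places every critical point on $\Theta$ in $\{P>5/8\}$, where it is also critical on $\Omega_{5/8}$. It likewise places there the maximum of $\ell$ over the trees whose root height is at most any given number. This proves (ii).

At an interior point, (H) says that the Hessian of $\ell$ is negative definite. The analytic implicit function theorem gives (iii). ∎

### 2.4 The sign of the Hessian for the Kimura models

We merge the two edges at the root. The comb then has pendant lengths $a,a,b,c$ and inner length $t=b-a$. Its constraints are $a,\,t,\,c-b\ge0$, and $\Lambda=a+2b+c$. The triplet is the comb with leaves 1 and 2 identified and $a$ fixed at $0$. The fork has pendant lengths $a,a,b,b$ and inner length $w$. Its constraints are $a,\,b,\,w\pm(a-b)\ge0$, and $\Lambda=2a+2b+w$.

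**The leading terms.** The function $e^\Lambda p_\sigma$ is a power series in the edge lengths with nonnegative coefficients. Its lowest terms come from the histories with the fewest changes. It is divisible by the height of each cherry whose leaves differ.

Consider a cherry of height $a$, with stem of length $t$, whose leaves differ by $u$. Let $u',u''$ be the other two nonzero types. To lowest order, and after division by $q_ua$, its probability given the state at the top of the stem is $1$ for the two observed states, and
$$d_u=\frac{q_{u'}q_{u''}}{q_u}\,a+(q_{u'}+q_{u''})\,t$$
for the other two.

Hence a nonconstant pattern has $p_\sigma$ equal to the product of the heights of its differing cherries and an analytic function $F$. Up to a positive constant, the lowest part $M$ of $F$ is one of the following.

- *Comb, cherry agreeing:* $t$, $b$, $c$, or a positive combination of $tb,tc,bc$.
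- *Comb, cherry differing:* $1$, $b$, $c$, $b+c$, $d_u$, or a positive combination of $d_ub,d_uc,bc$.
- *Fork:* $1$, or a positive combination of $w$ and the heights of the differing cherries.

Near the origin of $\Theta$ we have $F\ge M/2$. When $M$ is constant we merge $F$ with a cherry height. Then every nonconstant $p_\sigma$ is a product of *factors* $F$ whose lowest parts have degree $d=1$ or $d=2$. Each quadratic $M$ can be written $y_1y_2+y_1y_3+y_2y_3$, where $y_1,y_2,y_3$ are positive multiples of $t$ (or $d_u$), $b$ and $c$.

**Proposition 2.7.** *If $\pi$ is close enough to $1$, then for all data with $f_0>0$ every nonzero critical point on $\Omega_\pi$ satisfies (H).*

**Proof.** Otherwise there are sequences of data, of critical points $\theta\to0$, and of unit vectors $v$ violating (H). Absorb $\nu_0$ into $f_0$ and divide by the result. Up to an additive constant,
$$\mathcal L=\log p_0+\sum_Fn_F\log F+\sum_{j\geq1}\nu_jg_j ,$$
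where $n_F\ge0$ and the $g_j$ are the linear constraints. Passing to a subsequence, let $\theta/\Lambda\to\bar\theta$ and $v\to\bar v$.

*First step: the gradient.* Put $\mu_F=n_F\Lambda^{d-1}/F$. Since $\log 4p_0=-\Lambda+O(\Lambda^2)$, criticality reads
$$\sum_F\mu_F\bigl(\nabla M(\bar\theta)+o(1)\bigr)+\sum_j\nu_j\nabla g_j=\nabla\Lambda+o(1). \tag{5}$$
Each $\nabla M(\bar\theta)$ is a nonzero nonnegative combination of the linear forms listed above. For $d=2$ this uses $c\ge\Lambda/4$.

Evaluating (5) on an interior vector of $\Theta$ shows that the $\mu_F$ and $\nu_j$ are bounded, so we may assume that they converge. In the limit, (5) writes $\Lambda$ as a nonnegative combination of the listed forms and the constraints. Call a form *used* if its coefficient is positive.

*Second step: every used form vanishes on $\bar v$.* For the constraints this holds by the choice of $v$. For a factor, differentiation along the straight line with direction $v$ gives
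$$\Lambda n_F(\log F)''=\mu_F\left[\Lambda^{2-d}F''-\frac{(\Lambda^{1-d}F')^2}{\Lambda^{-d}F}\right].$$
Also $\Lambda(\log p_0)''\to0$. From $\mathcal L''\ge0$ we obtain, for every $\varepsilon>0$,
$$0\le\sum_F(\lim\mu_F)\,Q_F,\qquad Q_F=M''[\bar v]-\frac{(\nabla M(\bar\theta)\cdot\bar v)^2}{M(\bar\theta)+\varepsilon}.$$

It suffices to show that, for small $\varepsilon$, we have $Q_F\le0$, with equality only if all forms occurring in $\nabla M(\bar\theta)$ vanish on $\bar v$. For $d=1$ this is clear. For $d=2$, let $y_i$ and $z_i$ denote the values of the three forms at $\bar\theta$ and $\bar v$. Then $y_3>0$ and $M''[\bar v]=2M(\bar v)$. Summing over the cyclic orders $(i,j,k)$,
$$(\nabla M(\bar\theta)\cdot\bar v)^2-2M(\bar\theta)M(\bar v)=\sum y_k^2(z_i+z_j)^2+2\sum y_jy_kz_i^2 .$$

If $M(\bar\theta)>0$, two of the $y_i$ are positive, and the right side is positive unless $z=0$. This gives the claim.

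If $M(\bar\theta)=0$, then $y_1=y_2=0$, and only the first two forms occur in the gradient. When $z_1+z_2\neq0$ we have $Q_F<0$ for small $\varepsilon$. When $z_1+z_2=0$ we have $Q_F=-2z_1^2$. The claim follows again.

*Third step: the used forms span.* Suppose that $d_u$ is used or, in the fork, that a form $M$ involving $a$ is used. The corresponding factor satisfies $\mu_F=O(n_F/a)$, and its pattern also has the factor $a$. Hence $a$ is used. The same applies to $b$ in the fork.

For the comb, in the coordinates $(a,b,c)$, only $a$ and $d_u$ can have a positive coefficient of $a$. Since $\Lambda$ has one, $a$ is used. Modulo $a$, every form is a multiple of $b$, $c$, $b+c$ or $c-b$, whereas $\Lambda\equiv2b+c$. So two further independent forms are used. This last argument also covers the triplet.

For the fork, if $a$ were not used, then in every used form the coefficient of $a$ would be at most that of $w$. This fails for $\Lambda$. So $a$ is used, and likewise $b$. Some used form must also involve $w$.

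In all cases $\bar v=0$, a contradiction. ∎

**Proof of Theorem 1.2.** The origin has finite likelihood only when all sites are constant, and then it is a strict maximum. For all other critical points, Proposition 2.7 gives (H). We conclude with Lemmas 2.1 and 2.3, exactly as for Theorem 1.1. ∎

### 2.5 Limits of the result

**Proposition 2.8.** *In each of the following cases, $\ell$ has at least two local maxima once sufficiently many constant sites are added.*

*(i) Jukes–Cantor and MC on $(((1,2),3),((4,5),6))$, with five sites AACAAC, three CAAAAA, three AAACAA and one AAACCC.*

*(ii) The Kimura two-parameter model and MC on the triplet, with the ratio of the rates also estimated, and with 20 sites AGC, 11 CAA and 21 AAC.*

**Proof.** Add $m$ constant sites and divide all lengths by $m$. After normalization, the likelihood converges uniformly on compact sets to $e^{-\Lambda}$ times the product of the lowest parts of the variable sites. It suffices to find two strict local maxima of this limit.

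(i) Let $a\le b$ and $\tilde a\le \tilde b$ be the heights in the two triplets, and let $w\ge|b-\tilde b|$ be the central length. The limit is proportional to
$$w\,(a\tilde a)^3\bigl[b\tilde b+(b-a)(\tilde b-\tilde a)\bigr]^5e^{-\Lambda}.$$
Put $L=a+2b$ and $r=a/L\le1/3$, and define $\tilde L,\tilde r$ similarly. The limit becomes a multiple of
$$we^{-w}\,(L\tilde L)^8e^{-L-\tilde L}\,(r\tilde r)^3(2-4r-4\tilde r+10r\tilde r)^5 .$$
Take $w=1$ and $L=\tilde L=8$, and consider the logarithm as a function of $(r,\tilde r)$. At $(1/4,1/4)$ its gradient vanishes, and its Hessian has diagonal entries $-76.8$ and off-diagonal entries $51.2$. At the corner $(1/3,1/3)$ both partial derivatives equal $3/2$. Both points are strict local maxima.

(ii) Let the transition rate be $1-r$ and each transversion rate $r/2$. Let the lengths be $a,a,c$, and put $L=2a+c$ and $s=2a/L\le2/3$. The limit is a multiple of
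$$L^{72}e^{-L}\,s^{31}(1-s)^{21}\,r^{52}\bigl[8(1-s)-(8-9s)r\bigr]^{20}.$$
For fixed $s$ it is maximized only at $L=72$ and $r=52(1-s)/(72-81s)\in(0,1)$. Its value there is proportional to $s^{31}(1-s)^{93}(8-9s)^{-52}$. The derivative of this function is positive at $1/2$, negative at $5/8$ and positive at $2/3$. So it has a strict local maximum in $(1/2,5/8)$ and another at $2/3$. ∎

**Remark 2.9.** In practice, Theorem 1.1 certifies the output of hill climbing on four sequences under Jukes–Cantor and MC. If the search stops at a critical point with $P>5/8$, no other point of $\Omega_{5/8}$ is as good. If at least $8/9$ of the sites are constant, one search run to convergence on each topology finds the ML tree. By Proposition 2.8, no bound on the fraction of variable sites guarantees a single local maximum on all trees with six leaves. We leave open the case of five leaves, and the best constants for four.

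## Appendix

**Proof of Lemma 2.5.** Put $\xi=A'/A$ (zero if $A=0$), $\eta=B'/B$, $\zeta=C'/C$ and $\alpha=A\xi^2$. Thus $\beta=B\eta^2$ and $\gamma=C\zeta^2$. By (4),
$$A''=\alpha-A\beta/2,\qquad B''=X\beta-B\gamma .$$
By (3), we have $C\ge1.8B$, $\ 2.5\le D\le E\le 4$, $\ E\ge2.8$ and $\varphi\le2A\le2B\le2R$. When $A=0$ the terms containing $\psi$ are simply absent.

We have $(\log\varphi)'=\kappa_1\xi$ and $(\log\varphi)''=-\kappa_1\beta/2-\kappa_2\alpha$, where
$$\kappa_1=1-\frac{2A}{(4-3A)(2-A)}\in[0.93,1],\qquad\kappa_2=\frac{12}{(4-3A)^2}-\frac2{(2-A)^2}\in[0,0.43].$$
For $\psi=A$ the same formulas hold with $\kappa_1=1$ and $\kappa_2=0$. It follows that
$$\psi''\ge-\psi\beta/2,\qquad(\log(2-A))''\le-\alpha/2+0.28A\beta\le-\alpha/2+0.06\beta. \tag{6}$$

**Rows 1 and 2.** Suppose that a positive function $Q$, with $\rho=Q'/Q$, satisfies
$$(\log Q)''+\beta/2+0.56B\rho^2\le0. \tag{7}$$
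Then $\omega=\psi/(2Q)$ satisfies
$$\frac{\omega''}{\omega}\ \ge\ 0.56B\rho^2-\kappa_2A\xi^2+(\kappa_1\xi-\rho)^2\ \ge\ \Bigl(0.56B-\frac{\kappa_2A}{\kappa_1^2-\kappa_2A}\Bigr)\rho^2\ \ge\ 0 .$$
Hence $(\log(2Q-\psi))''\le(\log Q)''\le-\beta/2$. The factors $C$ and $D$ are log-concave, and (4) and (6) control $W$. It therefore suffices to prove (7) for $Q=R$ and for $Q=K$.

For $R$ we compute
$$(\log R)''=-\Bigl(1+\frac XE\Bigr)\beta-\Bigl(1-\frac BE\Bigr)\gamma-\frac{E'^2}{E^2}+\frac{9C\gamma}{D^2}, \tag{8}$$
$$\rho=\Bigl(1-\frac BE\Bigr)\eta+\frac{C(4-3B)}{DE}\,\zeta . \tag{9}$$
Since $X/E\ge0.2$, $B/E\le1/14$ and $9C/D^2\le0.72$, the expression (8) is at most $-1.2\beta-0.2\gamma$. The coefficient of $\zeta$ in (9) is at most $8C/15$, so the square of that term is at most $0.143\gamma$. Using $(x+y)^2\le1.1x^2+11y^2$, we get $B\rho^2\le1.1\beta+0.32\gamma$. This proves (7) for $R$.

For $K$ put $s=B/(2C-B)$, so that $B\le s\le5/13$. Then $\rho=(1-s)\eta+s\zeta$ and
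$$(\log K)''\le-(1-s)(\beta+\gamma)-s\bigl[\zeta^2+(\eta-\zeta)^2\bigr].$$
Since $\rho^2\le(1-s)\eta^2+s\zeta^2$, the left side of (7) is at most
$$-0.44(1-s)\beta+\beta/2-s\bigl[0.88\zeta^2+(\eta-\zeta)^2\bigr]\ \le\ 0.23\beta-0.46\,s\eta^2\ \le\ 0 .$$

**Rows 3 and 4.** Now we bound $R''$ from below. We have
$$E'^2/E^2\le(2B'^2+8C'^2)/E^2\le0.06\beta+8C\gamma/D^2,$$
so (8) is at least $-1.42\beta-\gamma$. From (9), the inequality $(x+y)^2\ge x^2/2-y^2$ and $\eta^2\ge5\beta$, we get $\rho^2\ge2.15\beta-0.15\gamma$. Therefore
$$R''\ge R\,(0.7\beta-1.2\gamma).$$

We also have $8(1-R)\le8-6R-\varphi\le8$ and $4-2R-A\ge4(1-R)$. Together with (6), this gives
$$(\log(8-6R-\varphi))''\le-0.4R\beta+\frac{0.9R\gamma}{1-R},\qquad(\log(4-2R-A))''\le\frac{0.6R\gamma}{1-R}.$$

Since $B\le C/(2-B)$ and $E\le2(2-B)$, we have $R\le2C/D$. Thus
$$\frac R{1-R}\le\frac{2C}{4-5C}<\frac{10C}{D^2},$$
where the last inequality amounts to $9C^2+C<4$. So the term $(\log D)''=-9C\gamma/D^2$ strictly outweighs both terms in $\gamma$. This settles row 4.

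In row 3 we add the bound (6) for $W=2-A$ and use $A\le R$. We find that $(\log p_0)''$ is at most a combination of $\alpha,\beta,\gamma$ with strictly negative coefficients.

**Rows 5 and 6.** Here $F=Y-\psi C$, with $Y=2V$ or $Y=2BE$. In both cases $(\log Y)''\le-\frac89(\beta+\gamma)$ and $\omega:=\psi C/Y\le C/2.8$. Direct differentiation gives
$$(1-\omega)(\log F)''\ \le\ (\log Y)''-\omega(\log\psi C)''\ \le\ -\tfrac89(\beta+\gamma)+\omega\,(\beta/2+\kappa_2\alpha+\zeta^2).$$
In row 5, where $\kappa_2=0$, this is nonpositive. In row 6 it yields $(\log F)''\le-0.79\beta+0.1\alpha$, and (6) completes the argument.

**Rows 7, 8 and 9.** Write $F=CG-N$ as in the table, with $N=2V$, $\ 2B(4-3B)$ and $-2B^2$ respectively. Since $F'^2/F\ge2\zeta F'-\zeta^2F$,
$$F\,(\log F)''\le CG''-N''+2\zeta N'-\zeta^2(CG+N).$$
Let subscripts denote partial derivatives, and put $H=CG+N+BCF_B$, which is positive in each case below. Substitute $B''=X\beta-BC\zeta^2$, use (6), and maximize over $\zeta$. We obtain
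$$F\,(\log F)''\le\Gamma\beta,\qquad\Gamma=\frac{C\psi}2+XF_B+BF_{BB}+\frac{BN_B^2}{H}.$$

*Row 7.* Here $F_B=-4X=-N_B$, $F_{BB}=4$ and $H\ge3C+2V\ge10BX$. Hence
$$\Gamma\le0.05-4X^2+4B+1.6X<0 .$$

*Row 8.* Here $F_B=12B-8-4C\in[-10,\ 4.8B-8]$, $F_{BB}=12$, $N_B=8-12B$ and $H\ge4.8C+6.8B\ge15B$. Hence
$$\Gamma\le0.1-(1-B)(8-4.8B)+12B+\frac{(8-12B)^2}{15}.$$
The right side is convex in $B$, and it is below $-1$ at $B=0$ and at $B=1/5$. As $F\le4$, we get $(\log F)''\le-\beta/4$, which outweighs the term $0.06\beta$ in (6).

*Row 9.* Here $F_B=-4(C-B)\in[-2,\,-4BX]$, $F_{BB}=4$, $N_B=-4B$ and $H\ge2.6C-0.4B\ge4B$. Hence
$$\Gamma\le0.1C+4B(1-X^2+B)\le0.1C+2.24B\le1.35C.$$
As $F\ge3C$, we get $(\log F)''\le0.45\beta$. The factor $W=A$ contributes $-\beta/2$, so the sum is nonpositive. ∎
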